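\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,bm}
\usepackage{algorithm}
\usepackage{algcompatible}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\sign}{sign}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Reg}{\texttt{R}}
\newcommand{\KOR}{\texttt{KOR}}
\newcommand{\xx}{\mathbf{x}}
\newcommand{\hx}{\hat{\mathbf{x}}}
\newcommand{\pp}{\mathbf{p}}
\newcommand{\cc}{\mathbf{c}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\zz}{\mathbf{z}}
\newcommand{\oo}{\mathbf{1}}
\newcommand{\bs}{\bm{\sigma}}
\newcommand{\be}{\bm{\epsilon}}
\newcommand{\ba}{\bm{\alpha}}
\newcommand{\bb}{\bm{\beta}}
\newcommand{\qedproof}{\hfill$\blacksquare$}

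\begin{document}

\title{The Price of Binary Constraints under Lockout:\\ A Horizon-Free Shapley--Folkman Theorem\\ and Near-Optimal Online Rounding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how much is lost when relaxed decisions for $n$ on/off loads are replaced by binary decisions that obey a lockout of $K$ rounds. First, we prove a Shapley--Folkman theorem for multi-period problems. Any relaxed solution can be matched by splicing feasible schedules, with at most two splices per coupling constraint in expectation. The duality gap per round is therefore at most $4K+1$, whereas earlier bounds grow with the time horizon or with $n$. Then, we suppose that the relaxed decisions are known only $W$ rounds ahead. For all $n$, $W$, and $K\geq5$, we show that the optimal rounding loss per round is, up to logarithmic factors in $n$,
\[
\min\{K,n^{1/3}\}+\sqrt{n}\,\min\{1,(K/W)^{1/4},K/\sqrt{W}\}.
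\]
The upper bound is attained by a polynomial-time algorithm that never observes the losses. The lower bound holds for identical loads and unlimited computation. Thus, lockout makes the $\sqrt n$ error of independent rounding essentially unavoidable without preview, and the worst duality gap over all lockout times follows a cube-root law. We apply the results to demand response with thermostatically controlled loads.
\end{abstract}

\section{Introduction}
\label{sec:intro}

\IEEEPARstart{O}{nline} convex optimization (OCO) provides simple rules for choosing a continuous decision in every round of a changing problem~\cite{hazan}. Many devices, however, are either on or off. The usual remedy is to solve a relaxed problem and round its decisions. The regret then has two parts: the regret of the relaxed algorithm and the loss due to rounding.

Lesage-Landry, Taylor, and Callaway~\cite{ltc} follow this route for demand response with thermostatically controlled loads (TCLs). Their algorithm, \texttt{bOGD}, rounds each of $n$ loads independently in each round, and its rounding loss per round grows with $n$. They emphasize a physical obstacle known as lockout: a compressor that has been shut down must stay off for $K$ rounds. In their model, lockout enters only through the parameters of the loss. They leave tighter long-run bounds, and rounding under further constraints, for future work.

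In this work, lockout is a hard constraint, and we ask for the true price of binary decisions. Without lockout, each round can be treated separately and the relaxed aggregate power can be matched to within one load. With lockout, a correction made now restricts what a load can do later. It is then unclear whether any method, even one that knows the future, improves on the $\sqrt n$ error of independent rounding over a long time horizon.

We answer this question up to logarithmic factors. The main idea is to let a load follow one feasible schedule for a while and then change to another. Such a splice can be repaired within $K$ rounds, but it affects the aggregate power in all later rounds. A constant number of splices per round, over the whole fleet, turns out to be enough to cancel the rounding error. Finding them requires a view of the future, and we quantify how much.

\paragraph*{Related work}
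The Shapley--Folkman lemma~\cite{starr} is the standard tool for bounding the duality gap of separable problems~\cite{aubin,udell}. It has been applied to unit commitment~\cite{bertsekas} and to other large mixed-integer problems in power systems~\cite{vujanic}, and it has randomized refinements~\cite{bonnans,dey}. The lemma leaves about one unit fractional for each coupling constraint, and a problem with $\tau$ rounds has at least $\tau$ such constraints. For our losses, these techniques give a gap per round of order $\min\{n,\tau\}$, or $\sqrt{\min\{n,\tau\}}$ if the fractional units are sampled at random. To the best of our knowledge, no bound independent of both $n$ and $\tau$ was known.

The convex hull of the schedules of one unit with minimum up and down times is described in~\cite{lee,rajan}. The aggregate capacity of TCLs with lockout is studied in~\cite{sanandaji,coffman1}, and their randomized coordination in~\cite{coffman2}. Rounding with dwell times is analyzed in~\cite{zeile}, where the error is the accumulated deviation of one switched system. Here the error is the instantaneous deviation of a sum over many systems. Dynamic vector balancing~\cite{gupta} also limits the number of sign changes, but its input changes by one vector at a time. In our problem, the contribution of every load may change in every round.

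Our proofs borrow several ideas. We use the Hobby--Rice theorem~\cite{hobby} together with repeated halving, as in fair division~\cite{stromquist} and discrepancy theory~\cite{lsv}. Replacing the topological step by linear algebra, at a logarithmic cost, is in the spirit of efficient necklace splitting~\cite{alon}. The online algorithm uses a random walk of the type introduced in~\cite{lovett,bansal} and a leverage-score reweighting similar to that of~\cite{cohen}.

This paper makes three contributions:
\begin{itemize}
\item We prove a Shapley--Folkman theorem for arbitrary units coupled over time (Theorem~\ref{thm:splice}). If a splice can be repaired at bounded cost, the duality gap per round depends on neither the number of units nor the time horizon (Corollary~\ref{cor:gap}).
\item We design a polynomial-time online method, knockout rounding (\KOR), which always respects lockout. We bound its loss for every amount of preview (Theorem~\ref{thm:upper}).
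\item We prove a lower bound that matches, up to logarithmic factors, for every fleet size, every preview, and every $K\geq5$ (Theorem~\ref{thm:lower}). For large fleets, it also shows that our duality gap bound is tight up to a constant.
\end{itemize}

\section{OCO with binary and lockout constraints}
\label{sec:model}

There are $n\geq2$ loads and $\tau$ rounds. A schedule $y\in\{0,1\}^\tau$ is \emph{feasible} if every maximal run of zeros that lies between two ones has length at least $K$. Let $\cS$ be the set of feasible schedules. Binary decisions $\hx_t\in\{0,1\}^n$ must give every load a schedule in $\cS$. Relaxed decisions $\xx_t\in[0,1]^n$ must give every load a schedule in $\conv\cS$. The loss at round $t$ is
\begin{equation}
f_t(\xx)=g_t(\pp^\top\xx)+\cc_t^\top\xx. \label{eq:loss}
\end{equation}
The known vector $\pp\in[0,1]^n$ contains the power ratings. The function $g_t:\RR\to\RR$ is convex and $1$-Lipschitz, e.g., the distance to a setpoint. The vector $\cc_t\in[-1,1]^n$ contains individual prices or discomfort costs. Note that $f_t$ is $2$-Lipschitz with respect to the $\ell_1$-norm.

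The dynamic regret, $\Reg_\tau$, is the cumulative loss of $\hx_1,\dots,\hx_\tau$ minus that of the best feasible binary sequence in hindsight. Define $\Reg_\tau(\text{relaxed})$ in the same way for relaxed sequences. As in~\cite[Lemma~1]{ltc},
\begin{equation}
\Reg_\tau\leq\Reg_\tau(\text{relaxed})+\Reg_\tau(\text{rounding}), \label{eq:split}
\end{equation}
where $\Reg_\tau(\text{rounding})=\sum_{t=1}^\tau[f_t(\hx_t)-f_t(\xx_t)]$. The relaxed decisions may come from any algorithm, and our subject is the second term. The losses and relaxed decisions do not depend on the random choices made in rounding.

A rounding algorithm has \emph{preview} $W\in\{1,2,\dots,\infty\}$ if $\hx_t$ depends only on $\xx_s$ and $f_s$ for $s\leq t+W-1$ and on internal randomness. Our algorithm does not use the losses, but our lower bound allows their use. Let
\[
\mu=\max\{1,W/K\},\qquad h=\min\{K,n^{1/3},\sqrt\mu\},
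\]
and
\begin{equation}
\Psi=\min\{K,n^{1/3}\}+\sqrt n\,\min\left\{\mu^{-1/4},\sqrt{K/\mu}\right\}. \label{eq:psi}
\end{equation}
This is the rate stated in the abstract. The symbols $\lesssim$, $\gtrsim$, and $\asymp$ hide absolute constants only.

We first round a single load. For $x\in\conv\cS$, set $x_0=0$ and let
\[
U_t=\sum_{s=1}^t(x_s-x_{s-1})_+,\qquad D_t=\sum_{s=1}^t(x_{s-1}-x_s)_+ .
\]
For a phase $\phi\in[0,1)$, define
\begin{equation}
y^\phi_t=\lfloor U_t+\phi\rfloor-\lfloor D_t+\phi\rfloor. \label{eq:phase}
\end{equation}
This rule needs no information beyond round $t$. If $W<K$, \KOR{} applies it to each load with an independent uniform phase. If $W>nK$, \KOR{} replaces $W$ by $nK$.

The remaining case is given in Algorithm~\ref{alg:kor}. Time is divided into slots of $\ell$ rounds and blocks of $d$ slots, and each block fits within the preview. Every load starts with about $n$ candidate schedules. Each stage merges the candidates in pairs, until one is left. The merges are directed by signs from a routine, \textsc{Balance}, which is specified in Lemma~\ref{lem:balance} below. A stage uses the same random vector $\be^k$ in all blocks. This keeps the signs of consecutive blocks close to each other.

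\begin{algorithm}[!t]
\begin{algorithmic}[1]
\STATEx \textbf{Parameters:} $\ell=\lceil K/h\rceil$, $d=\lfloor W/\ell\rfloor$, $k_0=2^{\lceil\log_2n\rceil}$.
\STATEx \textbf{Initialization:} For $k=k_0/2,\dots,2,1$, draw $\be^k$ uniformly and independently from $\{\pm1\}^{nk}$.
\medskip
\FOR{each block, with slots starting at $t_1,\dots,t_d$}
\STATE For each load, extend the schedules $y^\phi$, $\phi\in\{0,\frac1{k_0},\dots,\frac{k_0-1}{k_0}\}$, to the end of the block.
\FOR{$k=k_0/2,k_0/4,\dots,1$}
\STATE Pair the $2k$ schedules of each load, in the same way in all blocks. For pair $j=1,\dots,nk$, with schedules $u_j,u'_j$ and load $i$, let $\vv_t(j)=\pp(i)(u_{j,t}-u'_{j,t})$.
\STATE Let $(\bs_1,\dots,\bs_d)=\textsc{Balance}(\vv_{t_1},\dots,\vv_{t_d};\be^k)$.
\STATE Merge each pair: in slot $q$, copy $u_j$ if $\bs_q(j)=1$ and $u'_j$ otherwise.
\STATE Whenever the sign of a pair changes, within or between blocks, set its merged schedule to zero for $K$ rounds.
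\ENDFOR
\STATE Implement the remaining schedule of each load.
\ENDFOR
\end{algorithmic}
\caption{Knockout rounding (\KOR) for $K\leq W\leq nK$}
\label{alg:kor}
\end{algorithm}

\section{Regret Analysis}
\label{sec:analysis}

We begin with three intermediate results. The first is threshold rounding applied to the known description of $\conv\cS$~\cite{lee,rajan}.

\begin{lemma}
\label{lem:phase}
Let $x\in\conv\cS$. Then $y^\phi\in\cS$ for every $\phi$. If $\phi$ is uniform, then $\E[y^\phi_t]=x_t$. The average of $y^\phi_t$ over $\phi\in\{0,\frac1k,\dots,\frac{k-1}k\}$ is within $1/k$ of $x_t$.
\end{lemma}

A \emph{patchwork} is a sequence $Y_1,\dots,Y_\tau$ of feasible schedules. It instructs a load to do at round $t$ what schedule $Y_t$ does at that round. It has a \emph{splice} at $t\geq2$ if $Y_t\neq Y_{t-1}$.

\begin{lemma}
\label{lem:repair}
Mark a set of rounds that contains all splices of a patchwork. Follow the patchwork, except that the load is forced off in rounds $t,\dots,t+K-1$ for every marked $t$. The resulting schedule is feasible.
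\end{lemma}

Both lemmas are proved in Appendix~\ref{app:basic}. The third result provides signs that are balanced, weakly correlated, and close to a prescribed random vector. Running times are counted in real arithmetic operations.

\begin{lemma}
\label{lem:balance}
Let $\vv_1,\dots,\vv_d\in[-1,1]^N$ be fixed, let $\be$ be uniform on $\{\pm1\}^N$, and let $\gamma=\sqrt{2\ln(2N^2)}$. A randomized polynomial-time routine, \textsc{Balance}, maps these inputs to $\bs_1,\dots,\bs_d\in\{\pm1\}^N$ such that:
\begin{enumerate}
\item[(a)] $\E[\bs_q]=\mathbf0$ and $|\vv_q^\top\bs_q|\leq4$ for all $q$;
\item[(b)] $\E[(\zz^\top\bs_q)^2]\leq(2+4\ln(1+N))\|\zz\|_2^2$ for all $q$ and all fixed $\zz\in\RR^N$;
\item[(c)] the expected number of sign changes, over all coordinates, in the sequence $\be,\bs_1,\dots,\bs_d,\be$ is at most
\[
2d\lceil\log_2d\rceil+2\gamma\sqrt{Nd}+2.
\]
\end{enumerate}
\end{lemma}

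Appendix~\ref{app:balance} contains the proof.

We next treat the case of full preview, in a more general model. Unit $i$ has an arbitrary finite set $\cS_i$ of feasible schedules. At round $t$, schedule $y\in\cS_i$ has a cost $c_{i,t}(y)\in\RR$ and an output $a_{i,t}(y)\in\RR^m$. We assume that $\|a_{i,t}(y)-a_{i,t}(y')\|\leq1$ for all $y,y'\in\cS_i$ and some fixed norm. A relaxed solution consists of one probability distribution $\pi_i$ on each $\cS_i$. For patchworks $Y=(Y_{i,t})$, one per unit, define the aggregate error
\[
e_t=\sum_{i=1}^n\Big(a_{i,t}(Y_{i,t})-\E_{y\sim\pi_i}[a_{i,t}(y)]\Big).
\]

\begin{theorem}[Horizon-free Shapley--Folkman theorem]
\label{thm:splice}
For any $\pi_1,\dots,\pi_n$, each of the following can be achieved by random patchworks in which $Y_{i,t}$ has law $\pi_i$ for all $i$ and $t$.
\begin{enumerate}
\item[(i)] The expected number of splices, over all units and rounds, is at most $2m\tau$, and $\sum_t\|e_t\|\leq m\tau$ surely.
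\item[(ii)] Surely, in every round $t$, at most $1+4m\lceil\log_2n\rceil$ units have a splice and $\|e_t\|\leq m$. These patchworks can be sampled in time polynomial in $n$, $m$, $\tau$, and the support sizes of the $\pi_i$.
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:splice} is proved in Appendix~\ref{app:splice}. The classical lemma charges each coupling constraint with one unit that is fractional over the entire time horizon. Part~(i) charges it with two splices and one unit of error in a single round.

To obtain a duality gap bound, let
\[
J(Y)=\sum_{t=1}^\tau\bigg[g_t\Big(\sum_ia_{i,t}(Y_{i,t})\Big)+\sum_ic_{i,t}(Y_{i,t})\bigg].
\]
Let $J^\star$ be its minimum over patchworks without splices. Let $J^{\rm rel}$ be its minimum when costs and outputs are replaced by their means under a relaxed solution. For convex $g_t$, this is the value of the Lagrangian dual.

\begin{corollary}[Duality gap]
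\label{cor:gap}
Suppose that each $g_t$ is $G$-Lipschitz. Suppose also that every $Y$ with $s$ splices can be replaced by some $Y'$ with no splices and $J(Y')\leq J(Y)+\Gamma s$. Then
\[
J^\star-J^{\rm rel}\leq(G+2\Gamma)\,m\tau.
\]
In the model of Section~\ref{sec:model}, the gap is at most $(4K+1)\tau$.
\end{corollary}

\begin{IEEEproof}
Apply Theorem~\ref{thm:splice}(i) to an optimal relaxed solution. The individual costs are preserved in expectation, so $\E[J(Y)]\leq J^{\rm rel}+Gm\tau$. The repair adds at most $2\Gamma m\tau$ in expectation. For the loss~\eqref{eq:loss}, we have $m=G=1$, and Lemma~\ref{lem:repair} gives $\Gamma=2K$.
\end{IEEEproof}

We now return to the model of Section~\ref{sec:model} and to limited preview.

\begin{theorem}[Regret bound for \KOR]
\label{thm:upper}
Let $K,W\geq1$ and $\tau\geq\min\{W,nK\}$. Then \KOR{} has preview $W$, always respects lockout, runs in polynomial time, and satisfies
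\[
\E[\Reg_\tau(\text{rounding})]\lesssim\Psi\,\tau\ln n.
\]
\end{theorem}

The proof is in Appendix~\ref{app:upper}. The rate arises from three costs. Balancing the aggregate $h$ times per lockout period costs about $h$ per round in repairs. Reconciling consecutive blocks costs $\sqrt{nh/\mu}$. Between two balanced rounds, the aggregate drifts by $\sqrt{n/h}$, unless $h=K$ and every round is balanced. The next theorem shows that no algorithm avoids this trade-off.

\begin{theorem}[Lower bound]
\label{thm:lower}
Let $n\geq2$, $K\geq5$, and $W\in\{1,2,\dots,\infty\}$. For arbitrarily large $\tau$ and every randomized algorithm with preview $W$, there is an instance with $\pp=\oo$ and $g_t(z)=|z-s_t|$, for some setpoints $s_t$, on which
\[
\E[\Reg_\tau(\text{rounding})]\gtrsim\frac{\Psi\,\tau}{\ln n}.
\]
If $n\geq CK^5$, where $C$ is an absolute constant, the same statement holds with right-hand side $K\tau$.
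\end{theorem}

The proof is in Appendix~\ref{app:lower}. We note three consequences for $K\geq5$.

First, for $W\leq K$, we have $\Psi\asymp\sqrt n$. Independent phases are then optimal up to a logarithmic factor, and coordination between loads is of little help. This is due to lockout, because the error is at most one load when $K=1$.

Second, for $W=\infty$, an algorithm can play the binary optimum, so Theorem~\ref{thm:lower} bounds the duality gap from below. The worst long-run gap per round is $\min\{K,n^{1/3}\}$ up to logarithmic factors. It is of exact order $K$ when $n\geq CK^5$.

Third, the lower bound is not an artifact of the relaxed benchmark. By Corollary~\ref{cor:gap}, $\Reg_\tau\geq\Reg_\tau(\text{rounding})-(4K+1)\tau$. For fixed $K$ and $W$ and large $n$, every algorithm thus loses order $\sqrt n/\ln n$ per round against the best \emph{binary} sequence. This happens on instances where a relaxed algorithm with $W=1$ has regret bounded independently of $\tau$.

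Finally, forecasts of the losses give an efficient dynamic regret bound with no assumption on the variation of the optima.

\begin{corollary}[Dynamic regret]
\label{cor:dynamic}
Suppose that $W\geq nK$ and $\tau\geq nK$. Solving one convex program per block and applying \KOR{} gives
\[
\E[\Reg_\tau]\lesssim\min\{K,n^{1/3}\}\,\tau\ln n.
\]
\end{corollary}

\begin{IEEEproof}
Take $W=nK$, for which $\Psi\leq2\min\{K,n^{1/3}\}$. Solve the relaxed problem on each block separately. The sum of the optimal values is at most the relaxed optimum over the whole horizon. Set the first $K$ decisions of each block to zero. By Lemma~\ref{lem:repair} and linearity, the concatenation is a valid relaxed sequence. The change costs at most $2nK$ per block, and full blocks have at least $nK/2$ rounds. Hence $\Reg_\tau(\text{relaxed})\lesssim\tau$. Now use~\eqref{eq:split} and Theorem~\ref{thm:upper}.
\end{IEEEproof}

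\section{Application to demand response}
\label{sec:application}

Theorems~\ref{thm:upper} and~\ref{thm:lower} apply directly to setpoint tracking with absolute error. They cover the five-round lockout used in~\cite{ltc}. Theorem~\ref{thm:splice} has two further consequences for TCLs.

\subsection{Guarantees in every round}
Consider a relaxed plan that is known in advance. The power ratings $\pp_t\in[0,1]^n$ may now vary over time. Let $\pi_i$ be the law of~\eqref{eq:phase} under a uniform phase, which is supported on at most $2\tau+1$ schedules. Apply Theorem~\ref{thm:splice}(ii) and then Lemma~\ref{lem:repair}. A repair only turns loads off, and round $t$ is affected only by the splices of the last $K$ rounds. We obtain, in polynomial time, feasible decisions such that
\[
-1-K\big(1+4\lceil\log_2n\rceil\big)\leq\pp_t^\top(\hx_t-\xx_t)\leq1
\]
for all $t$. A hard cap on the aggregate power therefore needs a margin of only one load. The root mean square tracking error, which corresponds to the squared loss in~\cite{ltc}, exceeds that of the relaxed plan by $O(K\log n)$ on any time horizon.

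\subsection{Temperature penalties}
Let the temperature of a load start from a given value and follow
\[
\theta_{t+1}=b\,\theta_t+(1-b)(\theta^{\text{ambient}}_t-\xi y_t),
\]
where $0<b<1$ and $\xi>0$. Add a $\kappa$-Lipschitz function of $\theta_t$ to the cost of each round, e.g., a penalty for leaving the deadband. This cost depends on the entire past of the schedule, which Corollary~\ref{cor:gap} allows.

Compare the temperature under a repaired patchwork with the temperature under the schedule currently being copied. Each forced round changes their difference by at most $(1-b)\xi$. Each splice changes it by at most $\xi$, because the temperatures under any two schedules are within $\xi$ of each other. Both effects decay at rate $b$. Corollary~\ref{cor:gap} thus holds with
\[
\Gamma=2K+\kappa\xi\Big(K+\frac1{1-b}\Big),
\]
maximized over the loads. The duality gap per round of a heterogeneous TCL fleet with lockout and soft deadbands is again independent of $n$ and $\tau$.

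\section{Conclusion}
\label{sec:conclusion}

We have determined the price of binary decisions under lockout, up to logarithmic factors, in terms of the fleet size, the lockout time, and the preview. It is the sum of a duality gap of order $\min\{K,n^{1/3}\}$ and a term that starts at $\sqrt n$ and vanishes as the preview grows. The underlying splicing theorem applies to any multi-period problem whose units can change schedules at bounded cost.

Several questions remain. Theorems~\ref{thm:upper} and~\ref{thm:lower} differ by a factor of order $\ln^2n$, and we have not optimized the constants. Theorem~\ref{thm:splice}(i) is not constructive, and we do not know whether the logarithm in part~(ii) is needed. Hard deadbands and losses that react to the realized binary decisions are not covered by our online bound.

\appendix

\subsection{Proofs of Lemmas~\ref{lem:phase} and~\ref{lem:repair}}
\label{app:basic}

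For Lemma~\ref{lem:phase}, set $D_s=0$ for $s\leq0$. We claim that
\begin{equation}
x_s+D_s-D_{s-K}\leq1 \label{eq:hull}
\end{equation}
on $\conv\cS$. A feasible schedule has at most one shutdown in rounds $s-K+1,\dots,s$, and it is off at round $s$ if it has one. Thus~\eqref{eq:hull} holds on $\cS$. Its left-hand side is convex in $x$, which proves the claim.

Since $U_t-D_t=x_t\in[0,1]$, the schedule $y^\phi$ is binary. Suppose that $y^\phi_{t-1}=1$ and $y^\phi_t=0$. Because $U$ is nondecreasing, $\lfloor D_t+\phi\rfloor\geq\lfloor D_{t-1}+\phi\rfloor+1$. For $t\leq s\leq t+K-1$, inequality~\eqref{eq:hull} gives $U_s\leq1+D_{s-K}\leq1+D_{t-1}$. Hence
\[
\lfloor U_s+\phi\rfloor\leq\lfloor D_{t-1}+\phi\rfloor+1\leq\lfloor D_s+\phi\rfloor,
\]
and $y^\phi_s=0$. This proves feasibility. The other two claims follow from $\E\lfloor z+\phi\rfloor=z$ and $\sum_{j=0}^{k-1}\lfloor z+j/k\rfloor=\lfloor kz\rfloor$.

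For Lemma~\ref{lem:repair}, suppose that the repaired schedule is off in rounds $r,\dots,s$ and on in rounds $r-1$ and $s+1$. If some $t\in[r,s+1]$ is marked, then $s+1\geq t+K$, so the run has length at least $K$. Otherwise, $Y_{r-1}=\dots=Y_{s+1}$. None of these rounds is forced, because an earlier mark that reached one of them would also force round $r-1$. The run is then a run of the feasible schedule $Y_r$. \qedproof

\subsection{Proof of Lemma~\ref{lem:balance}}
\label{app:balance}

We first move from $\be$ to a nearby fractional vector that is exactly balanced. We then round this vector.

\emph{Weights.} Let $V$ be the $N\times d$ matrix with columns $\vv_q$. For $\omega\in(0,1]^N$, let $\Omega=\diag(\omega)$, let $\Pi$ be the orthogonal projection onto the range of $\Omega V$, and let $\lambda_j=\Pi_{jj}$. Then $\sum_j\lambda_j\leq d$, and so $\sum_j\sqrt{\lambda_j}\leq\sqrt{Nd}$. Also, $\lambda_j$ is the maximum of $\zz(j)^2$ over vectors $\zz$ in this range with $\|\zz\|_2\leq1$. It follows that multiplying $\omega_j$ by $1-\delta$ multiplies $\sqrt{\lambda_j}$ by at least $1-\delta$ and does not decrease any other $\lambda_{j'}$.

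Let $\chi_j=\omega_j(1+\gamma\sqrt{\lambda_j})$ and $\delta=1/(2N)$. Start from $\omega=\oo$. While some $\chi_j>1$, multiply $\omega_j$ by $1-\delta$. An update requires $\omega_j>1/(1+\gamma)$, so there are polynomially many updates. By the preceding observation, $\chi_j\geq(1-\delta)^2\geq1-1/N$ holds for all $j$ throughout. At termination,
\begin{equation}
\chi_j\leq1\ \text{ for all }j,\qquad\sum_j(1-\omega_j)\leq1+\gamma\sqrt{Nd}. \label{eq:weights}
\end{equation}
The weights do not depend on $\be$.

\emph{A balanced fractional vector.} If $|(\Pi\be)(j)|\leq\gamma\sqrt{\lambda_j}$ for all $j$, set $\ba=\Omega(I-\Pi)\be$. Otherwise, set $\ba=\mathbf0$. Row $j$ of $\Pi$ has Euclidean norm $\sqrt{\lambda_j}$. By Hoeffding's inequality, the second case has probability at most $2Ne^{-\gamma^2/2}=1/N$.

In both cases, $V^\top\ba=\mathbf0$, and $\ba\in[-1,1]^N$ by~\eqref{eq:weights}. The map $\be\mapsto\ba$ is odd, so $\E[\ba]=\mathbf0$. Moreover,
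\begin{align}
\E[(\zz^\top\ba)^2]&\leq\|(I-\Pi)\Omega\zz\|_2^2\leq\|\zz\|_2^2, \label{eq:alphavar}\\
\E\|\ba-\be\|_1&\leq2+2\gamma\sqrt{Nd}. \label{eq:alphadist}
\end{align}
For~\eqref{eq:alphadist}, we used $|\ba(j)-\be(j)|\leq1-\omega_j+\gamma\sqrt{\lambda_j}$ in the first case and $\|\ba-\be\|_1=N$ in the second.

\emph{Rounding.} We recursively process an interval $Q\subseteq\{1,\dots,d\}$ and a vector $\ba'\in[-1,1]^N$, starting with the whole interval and $\ba'=\ba$. Let $F=\{j:|\ba'(j)|<1\}$. While $|F|>2|Q|$, we take the following step.

Let $\mathbf b_1,\dots,\mathbf b_r$ be an orthonormal basis of the vectors that are supported on $F$ and orthogonal to $\vv_q$ for all $q\in Q$. Note that $r\geq|F|/2$. Let $s_l^\pm>0$ be the largest numbers for which $\ba'\pm s_l^\pm\mathbf b_l\in[-1,1]^N$. Choose $l$ with probability $\eta/(s_l^+s_l^-)$, where $\eta$ is the normalizing constant. Then move to one of these two points, with the probabilities that give a zero mean increment. The increment has covariance $\eta\sum_l\mathbf b_l\mathbf b_l^\top\preceq\eta I$, and at least one coordinate leaves $F$.

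Once $|F|\leq2|Q|$, there are two cases. If $|Q|>1$, we split $Q$ into two nearly equal intervals and process both from the current $\ba'$. If $Q=\{q\}$, we round the at most two fractional coordinates to $\pm1$, independently and without bias, and call the result $\bs_q$.

\emph{Analysis.} The vectors leading from $\ba$ to $\bs_q$ form a martingale. Their inner product with $\vv_q$ is zero until the last rounding, which changes it by at most $4$. This proves (a).

Let $\Phi=N-\|\ba'\|_2^2$, so that $0\leq\Phi\leq|F|$. A step decreases $\Phi$ by $\eta r\geq\eta|F|/2$ in conditional expectation. By concavity, it decreases $\ln(1+\Phi)$ by at least $\eta|F|/(2+2|F|)\geq\eta/4$ in conditional expectation. Therefore, the expected sum of the values of $\eta$ on the way to $\bs_q$ is at most $4\ln(1+N)$. The last rounding has covariance at most $I$. Orthogonality of martingale increments and~\eqref{eq:alphavar} give (b).

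When an interval $Q$ is split, only coordinates in $F$ can change sign across the split. This gives at most $2d$ changes at each of the $\lceil\log_2d\rceil$ levels of the recursion. Given $\be$, each of $\bs_1$ and $\bs_d$ has mean $\ba$, and thus differs from $\be$ in $\|\ba-\be\|_1/2$ coordinates on average. Together with~\eqref{eq:alphadist}, this proves (c). \qedproof

\subsection{Proof of Theorem~\ref{thm:splice}}
\label{app:splice}

\emph{Part (i).} The Hobby--Rice theorem~\cite{hobby} states the following. For any $r$ real integrable functions $\varphi_1,\dots,\varphi_r$ on a bounded interval, there is a $\pm1$-valued step function $\psi$ with at most $r$ sign changes such that $\int\psi\varphi_l=0$ for all $l$.

Assume first that all probabilities are multiples of $1/k_0$, where $k_0$ is a power of two. Represent $\pi_i$ by a list of $k_0$ patchworks without splices. We halve the lists repeatedly.

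Suppose that each unit has $2k$ patchworks, and pair them. For each of the $nk$ pairs $j$, let $v_{j,t}\in\RR^m$ be the output of the first member minus that of the second at round $t$. Place unit intervals indexed by $(j,t)$ end to end, ordered first by $j$ and then by $t$. For each round $t$, consider the $\RR^m$-valued function that equals $v_{j,t}$ on interval $(j,t)$ for every $j$ and is zero elsewhere. Apply the Hobby--Rice theorem to the $m\tau$ coordinates of these functions. If $\bar\psi_{j,t}$ is the mean of $\psi$ on interval $(j,t)$, then $\sum_j\bar\psi_{j,t}v_{j,t}=0$ for all $t$.

Let $\sigma_{j,t}=1$ if $\bar\psi_{j,t}\geq0$ and $\sigma_{j,t}=-1$ otherwise. The function $\psi$ takes the value $\sigma_{j,t}$ somewhere in interval $(j,t)$, so $\sigma$ has at most $m\tau$ sign changes in our ordering. Also, $|\sigma_{j,t}-\bar\psi_{j,t}|\leq1$, and this difference is nonzero for at most $m\tau$ intervals. Hence
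\begin{equation}
\sum_t\Big\|\sum_j\sigma_{j,t}v_{j,t}\Big\|\leq m\tau. \label{eq:necklace}
\end{equation}

Multiply all the $\sigma_{j,t}$ by one fair random sign. Replace pair $j$ by the patchwork that copies its first member when $\sigma_{j,t}=1$ and its second member otherwise. This has three effects.
\begin{itemize}
\item For each unit and round, the empirical distribution of the list is preserved in expectation.
\item The sum over units of the average output at round $t$ changes by $\frac1{2k}\sum_j\sigma_{j,t}v_{j,t}$.
\item An existing splice is inherited with probability at most $1/2$, and at most $m\tau$ other splices appear.
\end{itemize}
At the end, each list has one element, and $Y_{i,t}$ has law $\pi_i$. By~\eqref{eq:necklace}, $\sum_t\|e_t\|\leq m\tau(\frac12+\frac14+\cdots)=m\tau$. The expected number of splices in all lists starts at zero, and one halving takes it from $s$ to at most $s/2+m\tau$. It therefore never exceeds $2m\tau$.

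For general $\pi_i$, approximate by dyadic distributions. There are finitely many families of patchworks, so their laws converge along a subsequence. All three conclusions pass to the limit.

\emph{Part (ii).} We partition the rounds of each unit into intervals, called pieces. Every piece of unit $i$ carries a distribution on $\cS_i$, initially $\pi_i$. A piece is \emph{mixed} if its distribution is not a point mass. When a piece is cut, its parts inherit its distribution.

We \emph{purify} the pieces as follows. Look for a nonzero perturbation of the positive probabilities that sums to zero within each piece and preserves the mean aggregate output in every round. If there is one, follow it forward or backward until some probability vanishes, choosing the direction at random so that the mean change is zero. Repeat until there is none. This takes polynomially many linear algebra steps.

After purification, choose two schedules from the support of each mixed piece. Their output difference, restricted to the rounds of the piece, is a vector in $\RR^{m\tau}$. These vectors are linearly independent, since a dependence would give a perturbation. Consequently, any $r$ consecutive rounds contain at most $mr$ mixed pieces.

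Let $w=2^{\lceil\log_2n\rceil}$. Cut unit $i$ before every round $t\equiv i\pmod w$. There is at most one cut per round, and all pieces have length at most $w$. Purify.

While $w\geq2$, do the following. The mixed pieces containing a given round lie within $2w-1$ consecutive rounds, so there are at most $2mw$ of them. A greedy coloring from left to right colors the mixed pieces with $2mw$ colors so that pieces of the same color are disjoint in time. Assign $4m$ colors to each residue modulo $w/2$. Cut each mixed piece before each of its rounds that has the residue of its color. This adds at most $4m$ cuts per round, and mixed pieces now have length at most $w/2$. Halve $w$ and purify.

When $w=1$, each round has at most $m$ mixed pieces. Sample a schedule from each piece. The mean aggregate output has been preserved up to this point, so $\|e_t\|\leq m$. All steps were unbiased, so $Y_{i,t}$ has law $\pi_i$. Splices occur only at cuts, and there are at most $1+4m\lceil\log_2n\rceil$ cuts per round. \qedproof

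\subsection{Proof of Theorem~\ref{thm:upper}}
\label{app:upper}

We first record that
\begin{equation}
\Psi/2\leq h+\sqrt{nh/\mu}\leq\min\big\{\Psi,\,2\sqrt{n/h}\big\}. \label{eq:h}
\end{equation}
The second inequality follows directly from the definition of $h$. The first is clear if $h=K$. If $h<K$, then $\sqrt{n/h}=\max\{n^{1/3},\sqrt n\mu^{-1/4}\}\geq\Psi/2$, and $\sqrt{n/h}$ equals either $h$ or $\sqrt{nh/\mu}$. This proves~\eqref{eq:h}, and also that $\sqrt{n/h}\leq\Psi$ whenever $h<K$.

Suppose that $W<K$. By Lemma~\ref{lem:phase}, the decisions are feasible, $\E[\hx_t]=\xx_t$, and $\pp^\top\hx_t$ has variance at most $n/4$. The expected rounding loss per round is at most $\sqrt n/2\leq\Psi$. If $W>nK$, replacing $W$ by $nK$ at most doubles $\Psi$. We may thus assume that $K\leq W\leq nK$ and $\tau\geq W$.

We then have $\ell\leq K$, $W/2\leq\ell d\leq W$, and $d\leq\mu h\leq n^{4/3}$. Append rounds with zero loss and zero relaxed decision so that $\tau$ is a multiple of $\ell d$. This at most doubles $\tau$. Each block uses only the relaxed decisions up to its end, so preview $W$ suffices. All schedules at all stages are feasible by Lemmas~\ref{lem:phase} and~\ref{lem:repair}. The running time is polynomial by Lemma~\ref{lem:balance}.

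Let $\bar\xx^k_t\in[0,1]^n$ be the average at round $t$ of the schedules of each load, when each load has $k$ of them. Then $\bar\xx^1_t=\hx_t$. Since $k_0\geq n$, Lemma~\ref{lem:phase} gives $f_t(\bar\xx^{k_0}_t)-f_t(\xx_t)\leq2$.

Fix a stage $k$, and let $N=nk\leq n^2$. Condition on all the randomness of the earlier stages. The input schedules and the vectors $\vv_t$ are then fixed over the whole horizon, and $\be^k$ is uniform. Let $\bs^{(t)}$ be the sign vector in use at round $t$, and let $Z$ be the total number of sign changes.

Before the repair, the average of the merged schedules has mean $\bar\xx^{2k}_t$ by Lemma~\ref{lem:balance}(a). Its aggregate power differs from $\pp^\top\bar\xx^{2k}_t$ by $\vv_t^\top\bs^{(t)}/(2k)$. The repair changes the averages by at most $KZ/k$ in total $\ell_1$-norm. Therefore,
\begin{multline}
\E\sum_t\big[f_t(\bar\xx^k_t)-f_t(\bar\xx^{2k}_t)\big]\\
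\leq\frac1{2k}\sum_t\E|\vv_t^\top\bs^{(t)}|+\frac{2K}k\E[Z]. \label{eq:stage}
\end{multline}

A coordinate can change sign between two blocks only if it differs from $\be^k$ on one side of the boundary. Summing Lemma~\ref{lem:balance}(c) over the $\tau/(\ell d)$ blocks gives
\begin{align}
K\E[Z]&\lesssim\tau\ln n\bigg(\frac K\ell+K\sqrt{\frac N{W\ell}}\bigg)\nonumber\\
&\leq\tau\ln n\Big(h+\sqrt{Nh/\mu}\Big). \label{eq:changes}
\end{align}

Let $t'$ be the first round of the slot containing $t$. By Lemma~\ref{lem:balance}(a) and (b),
\[
\E|\vv_t^\top\bs^{(t)}|\lesssim1+\sqrt{\ln n}\,\|\vv_t-\vv_{t'}\|_2.
\]
The shutdowns of a feasible schedule are more than $K$ rounds apart, and so are its startups. Each of the $2N$ input schedules thus switches at most $4\tau/K$ times. A switch can make a coordinate of $\vv_t-\vv_{t'}$ nonzero in at most $\ell-1$ rounds, and all coordinates lie in $[-2,2]$. Hence $\sum_t\|\vv_t-\vv_{t'}\|_2^2\leq32N\tau(\ell-1)/K$. By the Cauchy--Schwarz inequality,
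\begin{equation}
\sum_t\E|\vv_t^\top\bs^{(t)}|\lesssim\tau+\tau\sqrt{\frac{N(\ell-1)\ln n}{K}}. \label{eq:drift}
\end{equation}
If $h=K$, then $\ell=1$. If $h<K$, then $\sqrt{n(\ell-1)/K}\leq\sqrt{n/h}\leq\Psi$.

Substituting~\eqref{eq:changes} and~\eqref{eq:drift} into~\eqref{eq:stage} and using~\eqref{eq:h}, we find that stage $k$ adds $O(k^{-1/2}\Psi\tau\ln n)$ to the expected loss. The sum of $k^{-1/2}$ over the powers of two is bounded, and the theorem follows. \qedproof

\subsection{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}

We first analyze a game with random signs. We then embed many copies of it in a tracking problem with lockout.

\begin{lemma}
\label{lem:game}
Let $\bb_1,\dots,\bb_R$ be independent and uniform on $\{\pm1\}^N$, and let $\nu\in\{1,2,\dots,\infty\}$. Suppose that $\bs_r\in\{\pm1\}^N$ is a function of the $\bb_s$ with $s\leq r+\nu$ and of independent randomness. Let
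\[
A=\sum_{r=1}^R|\bb_r^\top\bs_r|,\qquad F=\frac12\sum_{r=2}^R\|\bs_r-\bs_{r-1}\|_1.
\]
If $R$ is large enough in terms of $N$, then
\[
\E[A]\gtrsim R\sqrt N\quad\text{or}\quad\E[F]\gtrsim R\,\frac{1+\sqrt{N/\nu}}{\ln(2N)}.
\]
If, in addition, $N\geq CK^4$ for a large absolute constant $C$, then $\E[A+KF]\gtrsim KR$.
\end{lemma}

\begin{IEEEproof}
Let $S$ be a sum of $N$ independent fair signs. Then $\E[S^2]=N$ and $\E[S^4]\leq3N^2$. H\"older's inequality gives $\E|S|\geq\sqrt{N/3}$, and the Paley--Zygmund inequality gives $\Pr(|S|\geq\sqrt N/2)\geq3/16$.

\emph{Case $\nu\geq N$.} For a fixed sequence $(\bs_r)$, the terms of $A$ are independent copies of $|S|$. By Hoeffding's inequality, $\Pr(A<R\sqrt N/32)\leq e^{-R/32}$. For $0<\delta\leq1$, at most $2^N(eN/\delta)^{\delta R}$ sequences have $F\leq\delta R$. Choose $\delta\asymp1/\ln(2N)$ so that $\delta\ln(eN/\delta)\leq1/64$. For large $R$, a union bound shows that, with probability at least $1/2$, every sequence has $A\geq R\sqrt N/32$ or $F>\delta R$. This proves the first claim in this case.

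\emph{Case $\nu<N$.} Fix $r_0$ with $1\leq r_0\leq R-2\nu$, and let $I=\{r_0+\nu+1,\dots,r_0+2\nu\}$. Condition on $\bs_{r_0}$, which is independent of $(\bb_r)_{r\in I}$. Define $\zeta_r=\sign(\bb_r^\top\bs_{r_0})$, with $\sign0=0$, and
\[
B=\sum_{r\in I}|\bb_r^\top\bs_{r_0}|,\quad
M=\max_{i\leq N,\,s\in I}\Big|\sum_{r\in I,\,r\geq s}\zeta_r\bb_r(i)\Big|.
\]
Let $A'$ and $F'$ be the parts of $A$ and $F$ with $r_0<r\leq r_0+2\nu$. Writing $\bs_r-\bs_{r_0}$ as a sum of single sign changes gives
\[
A'\geq\sum_{r\in I}\zeta_r\bb_r^\top\bs_r\geq B-2MF'.
\]

For fixed $i$, the variables $\zeta_r\bb_r(i)\in[-1,1]$ are independent. By symmetry between the coordinates, their means have absolute value $\E|S|/N\leq1/\sqrt N$. Let $M_0=\sqrt\nu\,(1+\sqrt{2\ln(32N^2)})$. Hoeffding's inequality and a union bound over at most $N^2$ sums give $\Pr(M>M_0)\leq1/16$. Since $\E[B^2]\leq\nu^2N$, the Cauchy--Schwarz inequality yields
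\begin{align*}
\E[A'+2M_0F']&\geq\E[B\,\mathbb I_{\{M\leq M_0\}}]\\
&\geq\nu\sqrt{N/3}-\nu\sqrt N/4\geq\nu\sqrt N/4.
\end{align*}
Summing over $r_0=1,1+2\nu,\dots$ gives $\E[A+2M_0F]\geq R\sqrt N/16$ for large $R$. The first claim follows.

\emph{Second claim.} Every value of $S$ has probability at most $1/\sqrt N$. If a fixed sequence has $A<KR/2$, then at least $R/2$ terms of $A$ are smaller than $K$. This has probability at most $2^R(2K/\sqrt N)^{R/2}$. At most $2^N(8eN)^{R/8}$ sequences have $F\leq R/8$. The product of these two bounds tends to zero as $R\to\infty$ if $N\geq CK^4$. Thus $A+KF\geq KR/8$ with probability at least $1/2$.
\end{IEEEproof}

\emph{The instance.} Set
\begin{align*}
L&=\lfloor(K+1)/6\rfloor,&P&=K+1-2L,\\
Q&=\lfloor\min\{h,(L+1)/2\}\rfloor,&\ell&=\lfloor L/(2Q-1)\rfloor,
\end{align*}
and $N=\lfloor n/Q\rfloor$. These are positive integers because $K\geq5$. They satisfy $P\geq4L$, $L\asymp P\asymp K$, $Q\asymp h$, $\ell\asymp K/h$, and $N\asymp n/h$.

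The horizon consists of $R$ periods of $P$ rounds. Form $Q$ groups of $N$ loads. For each load $i$ in group $q$ and each period $r$, draw an independent fair bit $b_{i,r}\in\{0,1\}$. The \emph{pulse} of this load consists of the first
\[
L_{i,r}=L+(2q-2+b_{i,r})\ell\in[L,2L]
\]
rounds of the period. Set $\xx_t(i)=1/2$ and $\cc_t(i)=-L/L_{i,r}$ during the pulse. Set $\xx_t(i)=0$ and $\cc_t(i)=1$ in all other rounds, and in every round for loads outside the groups. Finally, let $\pp=\oo$ and $g_t(z)=|z-\oo^\top\xx_t|$.

A load may be on during all odd pulses, or during all even pulses, because the gaps then have length at least $2P-2L\geq K$. The relaxed schedule is the average of these two schedules, so it is valid. In contrast, at most $P+2L-2=K-1$ rounds lie strictly between a round of one pulse and a round of the next. A feasible schedule that is on at some point of each of two consecutive pulses must therefore stay on between them.

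\emph{The cost of one load.} Fix a load in a group, omit its index, and consider any feasible schedule. Let $w_r$ be the fraction of pulse $r$ during which the load is on. Let $z_r=1$ if $w_r>0$ and $z_r=0$ otherwise. Let $o_r$ be the number of rounds of period $r$, outside the pulse, in which the load is on. The \emph{ideal} schedule is on exactly during the pulses with $z_r=1$. Its Hamming distance $H$ from the actual schedule satisfies
\[
H\leq\sum_ro_r+2L\sum_r(z_r-w_r).
\]
Let $F_0$ and $F_1$ count the periods $r<R$ with $z_r=z_{r+1}=0$ and with $z_r=z_{r+1}=1$, respectively. Each period of the second kind has $o_r\geq P-2L\geq2L$, so $\sum_ro_r\geq2LF_1$. Also,
\[
\sum_r\Big(z_r-\frac12\Big)=\frac{F_1-F_0+z_1+z_R-1}2\leq\frac{F_1-F_0+1}2.
\]
The individual cost of the load, minus its relaxed cost, is therefore
\begin{align}
&\sum_ro_r+L\sum_r(z_r-w_r)-L\sum_r\Big(z_r-\frac12\Big)\nonumber\\
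&\qquad\geq\frac H2+LF_1-\frac L2(F_1-F_0+1)\nonumber\\
&\qquad=\frac H2+\frac L2(F_0+F_1-1). \label{eq:excess}
\end{align}
For a load outside the groups, the ideal schedule is zero and the excess cost equals $H$. By linearity,~\eqref{eq:excess} also shows that $(\xx_t)$ is within $nL/2$ of the relaxed optimum. Since $\xx_t$ can be read off from $\cc_t$, this justifies the last remark after Theorem~\ref{thm:lower}.

\emph{The tracking error.} In each period, consider $2Q$ consecutive slots of $\ell$ rounds, where slot $j$ ends at round $L+(j-1)\ell$ of the period. The pulse of a load $i$ in group $q$ covers exactly slots $1,\dots,2q-1+b_{i,r}$. The aggregate power of the ideal schedules, minus the setpoint, is constant on each slot. Call this value $e_{r,j}$, and set $e_{r,2Q+1}=0$. In the following second difference, all groups other than $q$ cancel:
\begin{multline*}
e_{r,2q-1}-2e_{r,2q}+e_{r,2q+1}\\
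=\sum_{i\text{ in group }q}(1-2b_{i,r})\Big(z_{i,r}-\frac12\Big).
\end{multline*}

For the loads of group $q$, define
\[
\bb_r(i)=(-1)^r(1-2b_{i,r}),\quad\bs_r(i)=(-1)^r(2z_{i,r}-1),
\]
and let $A^{(q)}$ and $F^{(q)}$ be as in Lemma~\ref{lem:game}. The second difference equals $\bb_r^\top\bs_r/2$. The absolute second differences in one period sum to at most $2\sum_j|e_{r,j}|$. The tracking loss of the ideal schedules is thus at least $\frac\ell4\sum_qA^{(q)}$. Moreover, $F^{(q)}$ is the sum of $F_0+F_1$ over group $q$.

The actual tracking loss is nonnegative, and it is at least the ideal tracking loss minus the sum of the distances $H$. Take the average of these two lower bounds and add the excess costs~\eqref{eq:excess}. The distances cancel, and we obtain
\begin{equation}
\Reg_\tau(\text{rounding})\geq\sum_{q=1}^Q\Big(\frac\ell8A^{(q)}+\frac L2F^{(q)}\Big)-\frac{nL}2. \label{eq:reduction}
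\end{equation}

\emph{Conclusion.} The decisions in period $r$ depend only on the bits up to period $r+\nu$, where $\nu=\lceil W/P\rceil\lesssim\mu$. Lemma~\ref{lem:game} applies to each group, with the bits of the other groups treated as independent randomness. Divide~\eqref{eq:reduction} by $\tau=RP$ and take $R$ large. Then
\begin{align*}
\frac{\E[\Reg_\tau(\text{rounding})]}{\tau}
&\gtrsim\frac QP\min\bigg\{\ell\sqrt N,\ L\,\frac{1+\sqrt{N/\nu}}{\ln(2N)}\bigg\}\\
&\gtrsim\frac{\min\big\{\sqrt{n/h},\ h+\sqrt{nh/\mu}\big\}}{\ln n},
\end{align*}
which is $\gtrsim\Psi/\ln n$ by~\eqref{eq:h}. The expectation includes the random bits, so some fixed choice of the bits attains the bound.

For the last statement of the theorem, it suffices to take $W=\infty$. If $n\geq CK^5$ with $C$ a large integer, then $h=K$, $Q\asymp K$, and $N\geq CK^4$. The second claim of Lemma~\ref{lem:game} and~\eqref{eq:reduction} give an expected rounding loss per round of order at least $QK/P\asymp K$. \qedproof

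\end{document}
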